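\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nhs}{\texttt{NHS}}

\title{\bf Heaviside Set Constrained Quadratic Optimization:\\
The Threshold between Termination and Cycling of the Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Pan and Xiu proposed a Newton method, \nhs, for minimizing a function when at most $s$ of the inequalities $Ax\le b$ may be violated, and proved that it converges locally. We determine how far this result extends to arbitrary starting points when the objective is quadratic with Hessian $H\succ0$ and $A$ has full row rank. Suppose that the eigenvalues of $AH^{-1}A^\top$ lie in $[\mu,L]$. The critical value of the parameter $\tau$ of the method is $\bar\tau=\mu$ if $L\le2\mu$, and
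\[
\bar\tau=\sqrt{\max\bigl\{0,\ \mu L-(L+\mu-\sqrt{2\mu L})^2\bigr\}}\qquad\text{if }L\ge2\mu .
\]
If $\tau<\bar\tau$, then \nhs\ stops at a local minimizer from every starting point, after polynomially many steps when the data are rational and $\mu,L,\tau$ are fixed. For each $\tau>\bar\tau$ there is an instance, with objective $\frac12\|x\|^2$ and $b=-\one$, on which \nhs\ cycles, and the cycle survives small perturbations of the data. In particular, no value of $\tau$ works for the whole class once $L/\mu\ge3.546\ldots$. The cycles are obtained from a separation argument and Ramsey's theorem.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ f(x):=\tfrac12(x-x_f)^\top H(x-x_f),\qquad {\rm s.t.}\quad \|(Ax-b)_+\|_0\le s,
\end{equation}
where $H\succ0$, $A\in\R^{m\times n}$ has full row rank and $1\le s<m$. The constraint requires $Ax-b$ to lie in the Heaviside set $S$ of vectors with at most $s$ positive entries. Zhou, Pan and Xiu \cite{ZPX} studied this constraint for general smooth objectives. They defined $\tau$-stationary points, wrote them as the solutions of a system of equations, and applied full Newton steps to that system. Their method, \nhs, converges quadratically when it starts near a sufficiently regular $\tau$-stationary point \cite[Theorem 4.2]{ZPX}.

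We ask when the assumption on the starting point can be removed. The answer depends on $\tau$ and on the spectrum of
\[
M:=AH^{-1}A^\top .
\]
For $0<\mu\le L$, let $\cC(\mu,L)$ be the class of all instances of \eqref{P}, of any size and with any $s$, such that $\mu I\preceq M\preceq LI$.

\subsection{Background}

{\bf Newton methods for Heaviside problems.} The support vector machine model of \cite{ZPX} has a quadratic objective and $b=-\one$, so the quadratic case covers one of the two applications that motivated \nhs. Later Newton methods for the $0/1$ loss \cite{ZPXQ} and for sampled chance constraints \cite{ZPXL} also come with local convergence theory. For the $0/1$ loss, Zhang, Xiu and Qi \cite{ZXQ} obtain global convergence from an augmented Lagrangian scheme in which Newton steps are safeguarded by gradient steps. We know of no published analysis of the global behaviour of \nhs\ itself.

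\medskip\noindent
{\bf Two related methods.} If one sets $s=0$, then \nhs\ becomes the primal-dual active set method \cite{HIK}, also called the Newton-min method. That method can cycle \cite{BG,CHR}, but it converges globally on well-conditioned problems \cite{KR,BFP}. The condition $L<4\mu$ is enough, as we recall in Remark \ref{rem:zero}. If instead $S$ is replaced by the set of $s$-sparse vectors, one obtains hard thresholding pursuit. That method decreases the objective and terminates for small step sizes, however large the condition number is \cite{Fou}. We shall see that \nhs\ can cycle for parameters at which both of these methods converge.

\subsection{Contributions}

Put
\begin{equation}\label{taubar}
\beta:=L+\mu-\sqrt{2\mu L},\qquad
\bar\tau(\mu,L):=\begin{cases}\mu,&L\le2\mu,\\[1mm] \sqrt{(\mu L-\beta^2)_+},&L\ge2\mu.\end{cases}
\end{equation}
The two expressions agree at $L=2\mu$. For $L/\mu=2.5$, $3$ and $3.5$, the ratio $\bar\tau/\mu$ is about $0.95$, $0.77$ and $0.25$. We have $\bar\tau>0$ exactly when $\sqrt{L/\mu}+\sqrt{\mu/L}<1+\sqrt2$, that is, when
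\[
L/\mu<\kappa_0:=\tfrac12\Bigl(1+2\sqrt2+\sqrt{5+4\sqrt2}\Bigr)=3.546\ldots .
\]
Our results show that $\bar\tau$ is the threshold for global convergence on $\cC(\mu,L)$.
\begin{itemize}
\item[1)] If $\tau<\bar\tau$, then \nhs\ stops at a $\tau$-stationary point on every instance in $\cC(\mu,L)$, from every starting point. For rational data and fixed $\mu,L,\tau$, the number of steps is polynomial in the size of the data (Theorem \ref{thm:stop}).
\item[2)] If $\tau>\bar\tau$, then \nhs\ cycles on some instance in $\cC(\mu,L)$ with $f(x)=\frac12\|x\|^2$ and $b=-\one$ (Theorem \ref{thm:cycle}). This is our main result. The cycle involves no ties and is stable under perturbation. The instance depends on $\tau$. When $\tau\le\mu$, we prove its existence without giving a useful bound on its dimension.
\item[3)] There are explicit $2\times2$ instances, with the condition number of $M$ arbitrarily close to $3+2\sqrt2$, on which \nhs\ cycles under every rule for choosing $\tau$ (Example \ref{ex:two}).
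\end{itemize}

Several ideas in the proofs come from earlier work. Kunisch and Rendl \cite{KR} used merit functions of penalty type to analyse infeasible active set iterations. Goujaud, Taylor and Dieuleveut \cite{GTD} treated the search for cycles of the heavy-ball method as a convex feasibility problem, symmetrized over cyclic shifts. Separation arguments for shift-invariant quadratic forms are classical in robust control \cite{MT}. The step that recovers $M$ from a trajectory is a case of the interpolation conditions for symmetric matrices in \cite{BHG}. The main new ingredient is Lemma \ref{lem:key}, which uses Ramsey's theorem to show that no quadratic certificate, however many iterates it couples, does better than the penalty function.

\subsection{Organization}

Section \ref{sec:step} describes \nhs\ and its iterates. Section \ref{sec:stop} proves termination below the threshold, and Section \ref{sec:cycle} produces cycles above it. Section \ref{sec:end} lists what remains open. The count of iterations is in the Appendix.

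\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $z_+$ is the entrywise positive part of $z$. For an index set $T$, we write $\overline T$ for its complement, $\one_T$ for its indicator vector, and $z_T$ and $A_T$ for the corresponding entries and rows. The vectors $e_k$ form the standard basis and $\one$ is the vector of ones. The set of points of $S$ nearest to $z$ is $\mathbb P_S(z)$.

\section{Properties of the Newton Step}\label{sec:step}

We first recall the definitions of \cite{ZPX}. Given $z\in\R^m$, let $V$ consist of the indices of its $\min\{s,\|z_+\|_0\}$ largest positive entries, with ties broken arbitrarily. Put
\begin{equation}\label{split}
U:=\{i:z_i<0\},\qquad T:=\overline{U\cup V}.
\end{equation}
The family of all sets $T$ obtained in this way is $\mathbb T(z;s)$. The elements of $\mathbb P_S(z)$ are obtained by replacing $z_T$ with $0$ for some $T\in\mathbb T(z;s)$ \cite[Proposition 2.1]{ZPX}. Hence
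\begin{equation}\label{dist}
\dist(z,S)^2=\|z_+\|^2-\max_{|J|\le s}\|(z_J)_+\|^2 .
\end{equation}

For $w=(x;\lambda)\in\R^n\times\R^m$ and a given $\tau>0$, we always write
\[
y:=Ax-b,\qquad z:=y+\tau\lambda ,
\]
and these vectors carry the same superscripts as $w$. The point $w$ is \emph{$\tau$-stationary} if $\nabla f(x)+A^\top\lambda=0$ and $y\in\mathbb P_S(z)$. As $f$ is convex, $x$ is then a local minimizer of \eqref{P} \cite[Theorem 3.3]{ZPX}. Define
\[
F(w;T):=\begin{bmatrix}\nabla f(x)+A_T^\top\lambda_T\\ A_Tx-b_T\\ \lambda_{\overline T}\end{bmatrix}.
\]
With zero tolerance and no limit on the number of iterations, the method reads as follows.

\begin{quote}
{\bf Algorithm \nhs} \cite[Algorithm 1]{ZPX}. Choose $w^0$. For $k=0,1,\ldots$:
\begin{itemize}
\item[1.] Pick $T_k\in\mathbb T(z^k;s)$. Stop if $F(w^k;T_k)=0$.
\item[2.] Set $w^{k+1}:=w^k-\nabla F(w^k;T_k)^{-1}F(w^k;T_k)$.
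\end{itemize}
\end{quote}

We denote by $U_k$ and $V_k$ the sets that accompany $T_k$ in \eqref{split}. If the method stops at $w^k$, then $y^k$ arises from $z^k$ by replacing the entries in $T_k$ with $0$, so $w^k$ is $\tau$-stationary.

For \eqref{P}, the map $F(\cdot;T)$ is affine and invertible. Therefore
\begin{equation}\label{step}
w^{k+1}\ \text{is the unique zero of}\ F(\cdot;T_k).
\end{equation}
Call $w$ \emph{basic} if $F(w;T)=0$ for some $T$. There are at most $2^m$ basic points, and every iterate with $k\ge1$ is basic.

\begin{proposition}\label{prop:basic}
Let $w$ and $w'$ be basic, and let $q:=Ax_f-b$.
\begin{itemize}
\item[a)] We have $x=x_f-H^{-1}A^\top\lambda$, $y=q-M\lambda$ and $2f(x)=\lambda^\top M\lambda$. Moreover, $y_i\lambda_i=0$ for every $i$.
\item[b)] We have $2f(x')-2f(x)=\sum_i(y_i\lambda_i'-\lambda_iy_i')$.
\end{itemize}
\end{proposition}

\begin{proof}
The equation $F(w;T)=0$ gives $y_T=0$, $\lambda_{\overline T}=0$ and $H(x-x_f)+A^\top\lambda=0$, which yield a). It follows that
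\[
2f(x')-2f(x)=\langle\lambda+\lambda',M(\lambda'-\lambda)\rangle=\langle\lambda+\lambda',y-y'\rangle .
\]
This is b), because $\langle\lambda,y\rangle=\langle\lambda',y'\rangle=0$.
\end{proof}

\section{Termination below the Threshold}\label{sec:stop}

The iterates of \nhs\ need not be feasible, and $f$ need not decrease along them. We therefore use the penalty function
\[
\Psi(x):=2\gamma f(x)+\dist(Ax-b,S)^2,\qquad \gamma:=2\sqrt{2\mu L}-L-\mu .
\]
Note that $\beta>0$ and
\begin{equation}\label{bg}
L+\mu+\gamma=2\sqrt{2\mu L},\qquad L+\mu-\gamma=2\beta .
\end{equation}
In the next lemma, $\mu$ and $L$ are free parameters that need not bound the spectrum of $M$.

\begin{lemma}\label{lem:descent}
Let $0<\mu\le L$ and $0<\tau^2\le\mu L-\beta^2$. Then $\gamma>0$. Every step of \nhs\ with $k\ge1$ satisfies
\[
\Psi(x^{k+1})\le\Psi(x^k)-\bigl\langle(M-\mu I)d^k,\,(LI-M)d^k\bigr\rangle,\qquad d^k:=\lambda^{k+1}-\lambda^k .
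\]
\end{lemma}

\begin{proof}
Since $\beta<\sqrt{\mu L}$, we have $\gamma=L+\mu-2\beta>0$. We drop the superscript $k$ and use a prime for $k+1$. By Proposition \ref{prop:basic}, $Md=y-y'$ and $(y_i-y_i')d_i=y_i\lambda_i'+\lambda_iy_i'$. Together with part b) of that proposition and \eqref{bg}, this gives
\begin{equation}\label{sumphi}
\langle(M-\mu I)d,(LI-M)d\rangle+2\gamma\bigl(f(x')-f(x)\bigr)=\sum_i\phi_i,
\end{equation}
where
\[
\phi_i:=-(y_i'-y_i)^2-\mu L(\lambda_i'-\lambda_i)^2+2\sqrt{2\mu L}\,y_i\lambda_i'+2\beta\lambda_iy_i' .
\]
Let $E:=T_k\setminus T_{k-1}$ and $R:=T_{k-1}\setminus T_k$. There are four cases.
\begin{itemize}
\item If $i\in T_{k-1}\cap T_k$, then $y_i=y_i'=0$ and $\phi_i\le0$.
\item If $i\in E$, then $\lambda_i=y_i'=0$ and $\phi_i=y_i^2-(\sqrt2\,y_i-\sqrt{\mu L}\,\lambda_i')^2\le y_i^2$.
\item If $i\in R$, then $y_i=\lambda_i'=0$ and $z_i=\tau\lambda_i$, so
\[
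\phi_i=-(y_i'-\beta\lambda_i)^2-(\mu L-\beta^2)\lambda_i^2\le-(y_i'-\beta\lambda_i)^2-z_i^2 .
\]
For $i\in V_k$ we use $\phi_i\le-z_i^2$. For $i\in U_k$ we have $\lambda_i<0$, and hence $\phi_i\le-(y_i')_+^2$.
\item If $i\notin T_{k-1}\cup T_k$, then $\lambda_i=\lambda_i'=0$ and $\phi_i=-(y_i'-y_i)^2\le0$. For $i\in U_k$ we have $y_i<0$, and again $\phi_i\le-(y_i')_+^2$.
\end{itemize}
Adding these bounds, we obtain
\begin{equation}\label{three}
\sum_i\phi_i\le\|y_E\|^2-\|z_{R\cap V_k}\|^2-\|(y'_{U_k})_+\|^2 .
\end{equation}

Since $y'_{T_k}=0$ and $|V_k|\le s$, we have $\dist(y',S)^2\le\|(y'_{U_k})_+\|^2$. Next, $z_i=y_i$ whenever $y_i\ne0$. Thus $\|y_+\|^2=\|y_E\|^2+\|y_{V_k}\|^2$, and
\[
\max_{|J|\le s}\|(y_J)_+\|^2\le\max_{|J|\le s}\|(z_J)_+\|^2=\|z_{V_k}\|^2=\|y_{V_k}\|^2+\|z_{R\cap V_k}\|^2 .
\]
By \eqref{dist}, $\dist(y,S)^2\ge\|y_E\|^2-\|z_{R\cap V_k}\|^2$. So the right side of \eqref{three} is at most $\dist(y,S)^2-\dist(y',S)^2$, and \eqref{sumphi} gives the claim.
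\end{proof}

\begin{theorem}[Global termination]\label{thm:stop}
Let $0<\tau<\bar\tau(\mu,L)$. The following hold for every instance in $\cC(\mu,L)$, every starting point and every way of breaking ties.
\begin{itemize}
\item[a)] \nhs\ stops after finitely many steps at a $\tau$-stationary point, and hence at a local minimizer of \eqref{P}.
\item[b)] If $H,x_f,A,b$ are rational, the number of steps is bounded by a polynomial in their encoding length. The polynomial depends only on $\mu,L,\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
Replacing $L$ with $\max\{L,2\mu\}$ does not change $\bar\tau$, so we may assume $\tau^2<\mu L-\beta^2$. By continuity, this inequality also holds for some pair $(\mu',L')$ with $0<\mu'<\mu$ and $L'>L$. Form $\Psi$ with that pair. Lemma \ref{lem:descent} gives
\begin{equation}\label{decrease}
\Psi(x^k)-\Psi(x^{k+1})\ge(\mu-\mu')(L'-L)\|d^k\|^2,\qquad k\ge1 .
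\end{equation}
If the method does not stop at $w^k$, then $w^{k+1}\ne w^k$ by \eqref{step}. A basic point is determined by its multiplier, so $d^k\ne0$. Hence $\Psi$ decreases strictly and no basic point is visited twice. This proves a). Part b) is proved in the Appendix.
\end{proof}

\begin{remark}
The function $\Psi$ does not involve $\tau$. The proof therefore allows parameters $\tau_k>0$ with $\sup_k\tau_k<\bar\tau$. It also allows nonincreasing integer budgets $s_k$, since these are eventually constant. Under these conditions, the iterates of the tuned method \texttt{NHST} of \cite{ZPX} are eventually constant on $\cC(\mu,L)$.
\end{remark}

\section{Cycling above the Threshold}\label{sec:cycle}

We say that \nhs\ has a \emph{strict cycle} on an instance if, from some starting point, it generates a nonconstant periodic sequence with the following property: no $z^k$ has a zero entry, and the $s$th largest entry of $z^k$ is positive and larger than the next one. Each $\mathbb T(z^k;s)$ is then a singleton and the method never stops. The zeros of the maps $F(\cdot;T)$ depend continuously on the data. Hence the same periodic sequence of index sets is generated after any sufficiently small change of $H,x_f,A,b,\tau$ and the starting point.

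\begin{theorem}[Sharpness of the threshold]\label{thm:cycle}
Let $0<\mu\le L$ and $\tau>\bar\tau(\mu,L)$. There is an instance in $\cC(\mu,L)$, with $m=n$, $f(x)=\frac12\|x\|^2$ and $b=-\one$, on which \nhs\ has a strict cycle. If $\tau\le\mu$, then for every sufficiently large $N$ the instance can be chosen so that the cycle has exactly $N$ points.
\end{theorem}

\subsection{Two small examples}

The first example proves Theorem \ref{thm:cycle} when $\tau>\mu$.

\begin{example}\label{ex:one}
Let $f(x)=\frac12\|x\|^2$, $A=\sqrt\mu\,I_2$, $b=-\one$, $s=1$ and $\tau>\mu$. At the zero of $F(\cdot;\{1\})$ we have $z=(\tau/\mu,1)^\top$, so the next index set is $\{2\}$. By symmetry, the set after that is $\{1\}$.
\end{example}

The second example shows that a small $\tau$ need not help.

\begin{example}\label{ex:two}
Let $f(x)=\frac12\|x\|^2$, $s=1$, $\epsilon>0$ and
\[
A=\begin{bmatrix}1&0\\1+2\epsilon&\sqrt2\end{bmatrix},\qquad b=-\begin{bmatrix}1\\1+\epsilon\end{bmatrix}.
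\]
Start from $w^0=0$. Then $z^0=(1,1+\epsilon)^\top$ and $T_0=\{1\}$. The next point has $x^1=(-1,0)^\top$, $\lambda^1=(1,0)^\top$ and $z^1=(\tau,-\epsilon)^\top$. Thus $T_1=\emptyset$ and $w^2=w^0$. This holds for every $\tau>0$, even if $\tau$ changes at each step. As $\epsilon\to0$, the eigenvalues of $M$ tend to $2\pm\sqrt2$, whose ratio is $3+2\sqrt2=5.828\ldots$.
\end{example}

It remains to treat $\bar\tau<\tau\le\mu$. By \eqref{taubar}, this forces $L>2\mu$ and $\tau^2>\mu L-\beta^2$. For $f(x)=\frac12\|x\|^2$, replacing $(A,\tau,x,\lambda)$ with $(A/\sqrt\tau,1,\sqrt\tau x,\tau\lambda)$ leaves $y$, $z$ and the index sets unchanged, and divides $M$ by $\tau$. So until the proof of Theorem \ref{thm:cycle} is complete, we assume
\begin{equation}\label{standing}
\tau=1\le\mu,\qquad L>2\mu,\qquad \delta:=1+\beta^2-\mu L>0 .
\end{equation}

\subsection{Histories of a single row}

We choose the trajectory first and the matrix afterwards. Along the trajectory, the $s$ largest entries of $z^k$ will be those above a fixed level, which we scale to $1$. Each row then obeys a rule that does not refer to the other rows: it belongs to $T_k$ exactly when its entry of $z^k$ lies between $0$ and $1$.

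Index $\R^N$ by the cyclic group $\Z_N=\{0,\ldots,N-1\}$, which represents time. Let $\Pi$ be the cyclic shift. A matrix is \emph{circulant} if it commutes with $\Pi$. An \emph{arc} is a nonempty proper subset of $\Z_N$ whose elements are cyclically consecutive. In the following definition, $u_k$ and $v_k$ stand for the entries of $y^k$ and $\lambda^k$ in one row.

\begin{definition}
A \emph{history} is a pair $(u,v)\in\R^N\times\R^N$ such that, with $\zeta:=u+v$, every $k\in\Z_N$ satisfies
\[
u_kv_k=0,\qquad v_k\ne0\ \Rightarrow\ \zeta_{k-1}\in[0,1],\qquad u_k\ne0\ \Rightarrow\ \zeta_{k-1}\notin(0,1).
\]
It is \emph{strict} if all entries of $\zeta$ are rational and different from $0$ and $1$.
\end{definition}

Every history is a limit of strict ones. To see this, let $K$ be the set of all $k$ with $u_k=0$ and $\zeta_{k-1}\in[0,1]$. For $k\notin K$ we have $v_k=0$ and $\zeta_{k-1}\notin(0,1)$. Move $\zeta_{k-1}$ to a nearby rational number, inside $(0,1)$ if $k\in K$ and outside $[0,1]$ otherwise. Then put $(u_k,v_k)=(0,\zeta_k)$ for $k\in K$ and $(u_k,v_k)=(\zeta_k,0)$ for $k\notin K$.

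The next lemma says that, under \eqref{standing}, there is no quadratic certificate for the absence of long cycles. We use Ramsey's theorem \cite{Ram} in this form: given $\ell$ and a number of colours, every colouring of the pairs of a sufficiently large finite set has an $\ell$-element subset whose pairs all have the same colour.

\begin{lemma}\label{lem:key}
Assume \eqref{standing}. There is an $N_0=N_0(\mu,L)$ such that the following holds for $N\ge N_0$. Let $P$ and $W$ be real circulant $N\times N$ matrices with $P=P^\top\succeq0$, $P\one=0$ and $W^\top=-W$. If
\begin{equation}\label{cert}
\Phi(u,v):=u^\top Wv-(u+\mu v)^\top P(u+Lv)\le0
\end{equation}
for every history $(u,v)$, then $P=W=0$.
\end{lemma}

\begin{proof}
Let $N\ge4$. Write $|u|_P:=(u^\top Pu)^{1/2}$, and let $\Gamma$ be the maximum of $|\one_J|_P$ over all arcs $J$. Since $W$ is skew-symmetric and circulant, $W\one=0$.

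\medskip\noindent
{\bf Step 1: $P$ controls $W$.} Let $J$ and $K$ be disjoint arcs such that $J$ does not contain the element just before $K$. For $t\ge1$, both pairs $(\pm t\one_J,\one_K)$ are histories. By \eqref{cert} and the Cauchy--Schwarz inequality,
\begin{equation}\label{Wbound}
|\one_J^\top W\one_K|\le\frac{(t|\one_J|_P+L\Gamma)^2}{t},\qquad t\ge1 .
\end{equation}
If $P=0$, then \eqref{Wbound} for single points gives $W_{jk}=0$ unless $j=k-1$. Skew-symmetry then gives $W=0$.

We now suppose $P\ne0$ and derive a contradiction for large $N$. The diagonal entries of $P$ are equal and positive. After scaling $P$ and $W$, we have $|e_k|_P=1$ for all $k$, and so $\Gamma\ge1$.

\medskip\noindent
{\bf Step 2: $\Gamma$ is bounded independently of $N$.} Let the arc $K$ attain $\Gamma$. Since $P\one=0$, we may pass to the complement and assume $|K|\le N/2$. Let $j$ and $j'$ be the elements just before and just after $K$. They are distinct. As $W$ is skew-symmetric and circulant, $e_j^\top W\one_K=-e_{j'}^\top W\one_K$. So \eqref{Wbound} with $J=\{j'\}$ and $t=\Gamma$ yields
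\[
|e_j^\top W\one_K|\le(1+L)^2\Gamma .
\]
Put $c_\pm:=(L\pm\mu)/2$. Since $c_+\ge1$, the pair $u=c_+(\one-\one_K-e_j)$, $v=\one_K$ is a history. Up to multiples of $\one$, we have $u+\mu v=-c_-\one_K-c_+e_j$ and $u+Lv=c_-\one_K-c_+e_j$. Therefore
\[
0\ge\Phi(u,v)=c_-^2\Gamma^2-c_+^2-c_+e_j^\top W\one_K\ge c_-^2\Gamma^2-c_+^2-c_+(1+L)^2\Gamma .
\]
Hence $\Gamma\le\Gamma_0$ for a constant $\Gamma_0$ that depends only on $\mu$ and $L$.

For $1\le k\le N-1$, let $h_k$ be the indicator vector of $\{k,\ldots,N-1\}$. Given $k<k'$, apply \eqref{Wbound} with $K=\{k,\ldots,k'-1\}$, $J=\{k',\ldots,N-1\}$ and $t=1$. Since $h_k=\one_K+\one_J$ and $h_{k'}=\one_J$, we get
\begin{equation}\label{hbound}
|h_k|_P\le\Gamma_0,\qquad |h_k^\top Wh_{k'}|\le(1+L)^2\Gamma_0^2 .
\end{equation}

\medskip\noindent
{\bf Step 3: two loops.} A \emph{loop} is a finite sequence of states $(p_i,r_i)\in\R^2$, $0\le i\le\ell$, whose first and last states agree. With $\dot p_i:=p_i-p_{i-1}$ and $\dot r_i:=r_i-r_{i-1}$, define
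\[
Q:=-\sum_{i=1}^\ell(\dot p_i+\mu\dot r_i)(\dot p_i+L\dot r_i),\qquad
\Omega:=\sum_{i<j}(\dot p_i\dot r_j-\dot p_j\dot r_i)=\sum_{i=1}^\ell(p_{i-1}r_i-r_{i-1}p_i).
\]
The last equality holds because the increments sum to zero. Let $a:=\sqrt{2/(\mu L)}$. By \eqref{standing}, $0<a<1<\beta$. For a positive integer $\nu$, let $\rightsquigarrow$ denote $\nu$ equal steps along a segment, and consider
\begin{align*}
\text{loop 1:}\quad&(0,0)\to(1,0)\to(0,a)\rightsquigarrow(0,0),\\
\text{loop 2:}\quad&(1,0)\to(0,a)\rightsquigarrow(0,1)\to(\beta,0)\rightsquigarrow(1,0).
\end{align*}
If the states of either loop are held in turn for arbitrary positive numbers of time steps, the result is a history. Indeed, a time with a nonzero second coordinate is always preceded by one whose coordinate sum lies in $[0,1]$. A time with a nonzero first coordinate is always preceded by one whose coordinate sum is $0$ or at least $1$.

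We have $\Omega_1=a$ and $\Omega_2=a-\beta$. To compute $Q$, note that $\mu La^2=2$ and $(L+\mu+\gamma)a=4$ by \eqref{bg}. The contributions of the single steps are
\begin{align*}
(0,0)\to(1,0):&\quad-1,\\
(1,0)\to(0,a):&\quad-(\mu a-1)(La-1)=1-\gamma a,\\
(0,1)\to(\beta,0):&\quad-(\beta-\mu)(\beta-L)=\gamma\beta+\beta^2-\mu L .
\end{align*}
Each segment $\rightsquigarrow$ contributes $O(1/\nu)$. Thus
\[
Q_1=-\gamma\Omega_1+O(1/\nu),\qquad Q_2=\delta-\gamma\Omega_2+O(1/\nu).
\]
Let $\theta:=(\beta-a)/a>0$. We fix $\nu$, depending only on $\mu$ and $L$, so large that
\begin{equation}\label{balance}
\theta\Omega_1+\Omega_2=0,\qquad\theta Q_1+Q_2\ge\delta/2 .
\end{equation}
Both loops have at most $2\nu+2$ steps.

\medskip\noindent
{\bf Step 4: placing the loops in time.} For even $k$ with $2\le k\le N-2$, put $g_k:=(h_k+h_{k+1})/2$. By \eqref{hbound}, the points
\[
\bigl(|g_k-g_{k'}|_P^2,\ g_k^\top Wg_{k'}\bigr),\qquad k<k',
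\]
lie in a rectangle that depends only on $\mu$ and $L$. Given $\epsilon>0$, cut this rectangle into finitely many cells with sides at most $\epsilon$, and colour each pair $\{k,k'\}$ by its cell. If $N$ is large in terms of $\mu,L,\epsilon$, Ramsey's theorem gives even times $k_1<\cdots<k_{2\nu+2}$ and numbers $D\ge0$ and $\sigma$ such that
\begin{equation}\label{homog}
\bigl||g_{k_i}-g_{k_j}|_P^2-D\bigr|\le\epsilon,\qquad|g_{k_i}^\top Wg_{k_j}-\sigma|\le\epsilon\qquad(i<j).
\end{equation}

Let $X_i$ equal $h_{k_i}$ or $h_{k_i+1}$ with probability $1/2$ each, independently for different $i$. Equivalently, $X_i=g_{k_i}\pm e_{k_i}/2$. For either loop, the pair
\[
u:=p_0\one+\sum_i\dot p_iX_i,\qquad v:=r_0\one+\sum_i\dot r_iX_i
\]
runs through the states of the loop in order, so it is always a history.

We compute the expectation of $\Phi(u,v)$. If $\sum_i\alpha_i=\sum_i\alpha_i'=0$, then
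\begin{align*}
\E\Bigl(\sum_i\alpha_iX_i\Bigr)^{\!\top}P\Bigl(\sum_i\alpha_i'X_i\Bigr)
&=-\frac12\sum_{i\ne j}\alpha_i\alpha_j'|g_{k_i}-g_{k_j}|_P^2+\frac14\sum_i\alpha_i\alpha_i'\\
&=\Bigl(\frac D2+\frac14\Bigr)\sum_i\alpha_i\alpha_i'+O(\epsilon\|\alpha\|_1\|\alpha'\|_1).
\end{align*}
We apply this with $\alpha=\dot p+\mu\dot r$ and $\alpha'=\dot p+L\dot r$. Since $X_i^\top WX_i=0$, we also have
\[
\E\,u^\top Wv=\sum_{i<j}(\dot p_i\dot r_j-\dot p_j\dot r_i)\,g_{k_i}^\top Wg_{k_j}=\sigma\Omega+O(\epsilon).
\]
So \eqref{cert} gives, for each of the two loops,
\[
0\ge\E\,\Phi(u,v)\ge\Bigl(\frac D2+\frac14\Bigr)Q+\sigma\Omega-C\epsilon,
\]
where $C$ depends only on $\mu$ and $L$. Multiply the inequality for loop 1 by $\theta$ and add the one for loop 2. By \eqref{balance}, the unknown $\sigma$ cancels and
\[
0\ge\delta/8-(1+\theta)C\epsilon .
\]
This fails when $\epsilon$ is small in terms of $\mu$ and $L$. Fixing such an $\epsilon$ determines $N_0$.
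\end{proof}

Separation now turns the absence of a certificate into a family of histories.

\begin{lemma}\label{lem:family}
Assume \eqref{standing} and let $N\ge N_0$. There is a finite list of strict histories $(u^i,v^i)$, invariant as a multiset under $(u,v)\mapsto(\Pi u,\Pi v)$, with the following properties.
\begin{itemize}
\item[a)] The matrix $\sum_iu^i(v^i)^\top$ is symmetric.
\item[b)] $\sum_i\langle\xi,u^i+\mu v^i\rangle\langle\xi,u^i+Lv^i\rangle<0$ for every nonzero $\xi\perp\one$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the space of pairs $(G,Z)$ of real circulant matrices with $G^\top=G$, $G\one=0$ and $Z^\top=-Z$, with the Frobenius inner product. For a history $(u,v)$, let $\alpha$ and $\alpha'$ be the orthogonal projections of $u+\mu v$ and $u+Lv$ onto $\one^\perp$. Associate with the history the element of $\mathcal V$ given by
\[
G_{u,v}:=-\frac1{2N}\sum_{j\in\Z_N}\Pi^j(\alpha\alpha'^\top+\alpha'\alpha^\top)\Pi^{-j},\qquad
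Z_{u,v}:=\frac1{2N}\sum_{j\in\Z_N}\Pi^j(uv^\top-vu^\top)\Pi^{-j}.
\]
Its inner product with any $(P,W)\in\mathcal V$ is the number $\Phi(u,v)$ of \eqref{cert}.

Let $\mathcal K$ consist of the finite nonnegative combinations of these elements over strict histories. Let $\mathcal O$ consist of the pairs $(G,0)\in\mathcal V$ with $G$ positive definite on $\one^\perp$. Both sets are nonempty, convex and closed under positive scaling. Suppose that they are disjoint. Then some nonzero $(P,W)\in\mathcal V$ has nonpositive inner product with all of $\mathcal K$ and nonnegative inner product with all of $\mathcal O$.

The orthogonal projector $G$ onto the sum of the negative eigenspaces of $P$ is a polynomial in $P$, and it annihilates $\one$. So $(G,0)$ lies in the closure of $\mathcal O$, which forces $P\succeq0$. Moreover, \eqref{cert} holds for strict histories, and by continuity for all histories. This contradicts Lemma \ref{lem:key}.

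Hence some combination of finitely many pairs $(G_{u,v},Z_{u,v})$ with positive weights lies in $\mathcal O$. The vanishing of its second component is a homogeneous linear system in the weights with rational coefficients, so its rational solutions are dense in its real solutions. The other requirements are open. We may therefore take the weights rational and then, by scaling, integral. List all $N$ shifts of each history as many times as its weight. This list satisfies a) and b).
\end{proof}

\subsection{From histories to an instance}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
By Example \ref{ex:one} and the scaling above, we may assume \eqref{standing}. Let $N\ge N_0$. Take the list from Lemma \ref{lem:family}, and append one copy of the strict history $(2\cdot\one,0)$ and $m_1\ge1$ copies of the strict history $(0,\frac12\one)$. This preserves a), b) and the invariance under shifts. Let $m$ be the length of the new list, and let $Y,\Lambda\in\R^{m\times N}$ have rows $(u^i)^\top$ and $(v^i)^\top$.

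\medskip\noindent
{\bf The matrix.} Put $\rho:=(L+\mu)/4$ and
\[
B:=\rho\one\one^\top-Y-\mu\Lambda\in\R^{m\times N},\qquad C:=B^\top\Lambda,\qquad G:=(L-\mu)C-B^\top B .
\]
By invariance under shifts, all columns of $\Lambda$ have the same sum. With a), this shows that $C$, and hence $G$, is symmetric. A cyclic shift of the columns permutes the rows of $B$ and of $\Lambda$ in the same way, so $G$ is circulant. For nonzero $\xi\perp\one$, property b) gives
\[
\xi^\top G\xi=-\langle(Y+\mu\Lambda)\xi,(Y+L\Lambda)\xi\rangle>0 .
\]
Each copy of $(0,\frac12\one)$ adds $N^2(\rho-\mu/2)(L/2-\rho)=N^2(L-\mu)^2/16$ to $\one^\top G\one$. We choose $m_1$ so large that $\one^\top G\one>0$. Since $\one$ is an eigenvector of $G$, we get $G\succ0$, that is, $B^\top B\prec(L-\mu)C$. In particular $C\succ0$. Define
\[
M:=\mu I+BC^{-1}B^\top .
\]
We have $\|BC^{-1}B^\top\|=\|C^{-1/2}B^\top BC^{-1/2}\|<L-\mu$, so $\mu I\preceq M\preceq LI$. Also,
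\begin{equation}\label{interp}
M\Lambda=\mu\Lambda+B=\rho\one\one^\top-Y .
\end{equation}

\medskip\noindent
{\bf The instance and its cycle.} Let $f(x)=\frac12\|x\|^2$, $A=M^{1/2}$ and $b=-\one$. Let $s$ be the number of entries larger than $1$ in a column of $Y+\Lambda$. By invariance under shifts, this number is the same for all columns. The appended histories ensure $1\le s<m$. This defines an instance in $\cC(\mu,L)$.

For $k\in\Z_N$, put $\lambda^k:=\Lambda e_k/\rho$ and $x^k:=-A^\top\lambda^k$. By \eqref{interp},
\[
y^k=\one-M\lambda^k=Ye_k/\rho,\qquad\rho z^k=(Y+\Lambda)e_k .
\]
No entry of $\rho z^k$ equals $0$ or $1$, and exactly $s$ entries exceed $1$. So the only member of $\mathbb T(z^k;s)$ is
\[
T_k=\{i:0<\rho z^k_i<1\}.
\]
By the definition of a history, $y_i^{k+1}=0$ for $i\in T_k$ and $\lambda_i^{k+1}=0$ for $i\notin T_k$. Hence $F(w^{k+1};T_k)=0$, and \eqref{step} shows that $w^{k+1}$ is the Newton iterate that follows $w^k$.

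Finally, $C=B^\top\Lambda$ is invertible, so the $N$ columns of $\Lambda$ are linearly independent and in particular distinct. Thus $w^0,\ldots,w^{N-1}$ form a strict cycle with $N$ points.
\end{proof}

The two remarks below rule out simpler explanations of these cycles.

\begin{remark}
For $\tau\le\mu$, every instance in $\cC(\mu,L)$ has a $\tau$-stationary point. The argument is the one used for sparsity constraints in \cite{BE}. Let $y^*$ minimize $\varphi(y):=\frac12(q-y)^\top M^{-1}(q-y)$ over $S$, and put $\lambda^*:=M^{-1}(q-y^*)$. For every $y\in S$,
\[
0\le\varphi(y)-\varphi(y^*)\le-\langle\lambda^*,y-y^*\rangle+\|y-y^*\|^2/(2\tau).
\]
This says that $y^*\in\mathbb P_S(y^*+\tau\lambda^*)$. So $(x_f-H^{-1}A^\top\lambda^*;\lambda^*)$ is $\tau$-stationary.
\end{remark}

\begin{remark}\label{rem:zero}
For $L<4\mu$, a range that includes the whole curve on which $\bar\tau>0$, the iteration with $s=0$ converges for every $\tau$. We recall the contraction argument for absolute value equations (see \cite{BFP}).

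Let $c:=\sqrt{\mu L}$ and $\hat z:=y+c\lambda$, and let $w^*$ be the KKT point of the convex problem. Let $D_k$ be diagonal, with entries $1$ on $T_k$ and $-1$ elsewhere. Then $c\lambda^{k+1}-y^{k+1}=D_k\hat z^{k+1}$ and $c\lambda^*-y^*=|\hat z^*|$. For $k\ge1$, the vectors $z^k$ and $\hat z^k$ have the same signs, so $\|D_k\hat z^*-|\hat z^*|\|\le2\|\hat z^k-\hat z^*\|$. Proposition \ref{prop:basic} gives
\[
\hat z^{k+1}-\hat z^*=(cI-M)(cI+M)^{-1}\bigl(D_k\hat z^{k+1}-|\hat z^*|\bigr),
\]
and the matrix here has norm at most $(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$. Hence
\[
\|\hat z^{k+1}-\hat z^*\|\le\bigl(\sqrt{L/\mu}-1\bigr)\|\hat z^k-\hat z^*\| .
\]
In this range the cycles of Theorem \ref{thm:cycle} therefore depend on the permission to violate constraints.
\end{remark}

\section{Conclusion}\label{sec:end}

For strictly convex quadratic objectives and matrices of full row rank, the local convergence of \nhs\ extends to termination from every starting point on $\cC(\mu,L)$ when $\tau<\bar\tau(\mu,L)$. It does not extend when $\tau>\bar\tau(\mu,L)$, even for the objective $\frac12\|x\|^2$ with $b=-\one$. A global guarantee above the threshold must therefore use more about the data than these spectral bounds, or modify the method.

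We have not treated the boundary $\tau=\bar\tau$, or the corresponding threshold for nonquadratic objectives. We do not know how fast the smallest cycling instance grows as $\tau$ decreases to $\bar\tau$. Finally, for $\kappa_0\le L/\mu\le3+2\sqrt2$ our instances depend on $\tau$, and we do not know whether a single instance in this range cycles for all $\tau>0$.

\begin{thebibliography}{99}

\bibitem{BE} A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. \emph{SIAM J. Optim.}, 23:1480--1509, 2013.

\bibitem{BFP} J. Y. Bello Cruz, O. P. Ferreira and L. F. Prudente. On the global convergence of the inexact semi-smooth Newton method for absolute value equation. \emph{Comput. Optim. Appl.}, 65:93--108, 2016.

\bibitem{BG} I. Ben Gharbia and J. Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a $P$-matrix. \emph{Math. Program.}, 134:349--364, 2012.

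\bibitem{BHG} N. Bousselmi, J. M. Hendrickx and F. Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. \emph{SIAM J. Optim.}, 34, 2024.

\bibitem{CHR} F. E. Curtis, Z. Han and D. P. Robinson. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. \emph{Comput. Optim. Appl.}, 60:311--341, 2015.

\bibitem{Fou} S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM J. Numer. Anal.}, 49:2543--2563, 2011.

\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

\bibitem{HIK} M. Hinterm\"uller, K. Ito and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. \emph{SIAM J. Optim.}, 13:865--888, 2002.

\bibitem{KR} K. Kunisch and F. Rendl. An infeasible active set method for quadratic problems with simple bounds. \emph{SIAM J. Optim.}, 14:35--52, 2003.

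\bibitem{MT} A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{J. Math. Systems Estim. Control}, 3:301--319, 1993.

\bibitem{Ram} F. P. Ramsey. On a problem of formal logic. \emph{Proc. London Math. Soc.}, 30:264--286, 1930.

\bibitem{ZXQ} P. Zhang, N. Xiu and H.-D. Qi. iNALM: an inexact Newton augmented Lagrangian method for zero-one composite optimization. arXiv:2306.08991, 2023.

\bibitem{ZPX} S. Zhou, L. Pan and N. Xiu. Heaviside set constrained optimization: optimality and Newton method. arXiv:2007.15737, 2020.

\bibitem{ZPXL} S. Zhou, L. Pan, N. Xiu and G. Y. Li. 0/1 constrained optimization solving sample average approximation for chance constrained programming. arXiv:2210.11889, 2022.

\bibitem{ZPXQ} S. Zhou, L. Pan, N. Xiu and H.-D. Qi. Quadratic convergence of smoothing Newton's method for 0/1 loss optimization. \emph{SIAM J. Optim.}, 31:3184--3211, 2021.

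\end{thebibliography}

\section{Appendix}

\subsection*{The proof of Theorem \ref{thm:stop} b)}

We bound the length of a run of steps with constant $V_k$, and then the number of times that $V_k$ changes. The letter $C$ denotes positive constants that depend only on $\mu,L,\tau$. We consider only indices $k\ge1$ for which the method stops neither at $k$ nor at $k+1$; this leaves out at most three indices.

Let $\Psi$ be the function in \eqref{decrease} and put $\Psi_k:=\Psi(x^k)$. The admissible pairs $(\mu',L')$ form an open set, and $\gamma$ is positive and homogeneous of degree one on it. We may therefore choose the pair so that $\gamma$ is rational. Basic points solve nonsingular rational linear systems. So there is a bound $p$, polynomial in the encoding length, with the following property: every nonzero value of $\Psi$ at a basic point, and every nonzero difference of two such values, has absolute value in $[2^{-p},2^p]$.

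\medskip\noindent
{\bf Runs with constant $V_k$.} Let $\bar w$ be the KKT point of the convex problem
\[
\min\ f(x),\qquad{\rm s.t.}\quad(Ax-b)_i\le0\quad(i\notin V_k),
\]
with $\bar\lambda_{V_k}:=0$. This point is basic, it depends only on $V_k$, and $\bar y\in S$. Obtain $\hat y$ from $y^k$ by setting the entries in $T_k$ to zero. Obtain $\hat\lambda$ from $\lambda^k$ by setting the entries outside $T_k$ to zero. The same entries vanish in $y^{k+1}$ and $\lambda^{k+1}$, so
\[
\|\hat\lambda-\lambda^k\|\le\|d^k\|,\qquad\|\hat y-y^k\|\le L\|d^k\| .
\]
Both $\hat\lambda$ and $\bar\lambda$ are nonnegative and vanish on $V_k$. Both $\hat y$ and $\bar y$ are nonpositive outside $V_k$. Also $\langle\hat\lambda,\hat y\rangle=\langle\bar\lambda,\bar y\rangle=0$. Hence $\langle\hat\lambda-\bar\lambda,\hat y-\bar y\rangle\ge0$. With $\eta:=\|\lambda^k-\bar\lambda\|$, it follows that
\[
\mu\eta^2\le-\langle\lambda^k-\bar\lambda,y^k-\bar y\rangle\le2L\eta\|d^k\|+L\|d^k\|^2 .
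\]
Thus $\eta\le C\|d^k\|$.

By complementarity, $|y_i^k\bar\lambda_i-\lambda_i^k\bar y_i|=|y_i^k-\bar y_i|\,|\lambda_i^k-\bar\lambda_i|$ for each $i$. Proposition \ref{prop:basic} b) therefore gives $2|f(x^k)-f(\bar x)|\le L\eta^2$. Since $\hat y\in S$, we also have
\begin{equation}\label{distd}
\dist(y^k,S)\le L\|d^k\| .
\end{equation}
Combining these estimates with \eqref{decrease}, we get
\[
|\Psi_k-\Psi(\bar x)|\le C(\Psi_k-\Psi_{k+1}).
\]
While $V_k$ is constant, the strictly decreasing sequence $\Psi_k-\Psi(\bar x)$ therefore shrinks geometrically as long as it is positive. It vanishes at most once, and its absolute value grows geometrically once it is negative. So such a run has length $O(p)$.

\medskip\noindent
{\bf Changes of $V_k$.} Suppose $V_{k+1}\ne V_k$. We claim that
\begin{equation}\label{lambdasmall}
\|\lambda^{k+1}\|_\infty\le C(\|d^k\|+\|d^{k+1}\|).
\end{equation}
Let $\lambda_i^{k+1}\ne0$. If $i\notin T_{k+1}$, then $\lambda_i^{k+2}=0$ and $|\lambda_i^{k+1}|\le\|d^{k+1}\|$. If $i\in T_{k+1}$, then $z_i^{k+1}=\tau\lambda_i^{k+1}$ is a positive entry outside $V_{k+1}$. In that case $|V_{k+1}|=s$, so there is a $j\in V_{k+1}\setminus V_k$, and $\tau\lambda_i^{k+1}\le z_j^{k+1}$. If $j\in T_k$, then $z_j^{k+1}=\tau\lambda_j^{k+1}\le\tau\|d^{k+1}\|$. Otherwise $j\in U_k$, so $y_j^k\le0$ and $z_j^{k+1}=y_j^{k+1}\le L\|d^k\|$. This proves \eqref{lambdasmall}.

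By Proposition \ref{prop:basic} a), together with \eqref{distd}, \eqref{lambdasmall} and \eqref{decrease},
\[
\Psi_{k+2}\le\Psi_{k+1}\le Cm(\Psi_k-\Psi_{k+2}).
\]
So each change of $V_k$ divides $\Psi$ by at least $1+1/(Cm)$ within two steps. Since $\Psi_k$ is nonnegative and strictly decreasing, there are $O(mp)$ changes. The total number of steps is $O(mp^2)$. \qed

\end{document}
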